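\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}

\title{A Note on the Connection Time Needed for Consensus\\ in Directed Switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Haskovec (arXiv:1405.0971) asserts that a linear averaging network with normalized weights finds consensus if it spends infinite total time in one strongly connected topology, with the edge weights bounded below during that time. We show by a four-agent example that this is false, and we give a short elementary proof of a corrected theorem. Let $\mu_n$ be the time spent in the given topology during $[n,n+1]$, and let $r$ be the least radius within which any two agents have a common source of information. The hypothesis $\sum\mu_n=\infty$ has to be replaced by $\sum\mu_n^r=\infty$. If the latter sum is finite and the schedule has locally finitely many switches, a suitable choice of weights at the remaining times prevents consensus. The original assertion is thus true exactly for the topologies with $r=1$.
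\end{abstract}

\section{Introduction}
Agents that keep averaging their states with those of their neighbors may be expected to agree in the long run, provided that enough information passes between them. When the links are directed and change in time, the question is how much is enough. The classical answers of Moreau \cite{Moreau04} and of Ren and Beard \cite{RB} require the links accumulated over time windows of bounded length to contain a spanning tree. If the interactions are reciprocal, in the sense of cut-balance, no such uniformity in time is needed, as shown by Hendrickx and Tsitsiklis \cite{HT}. Without reciprocity, strong connectivity of the graph of persistent links does not suffice; see the three-agent examples of Moreau \cite{Moreau03} in discrete time and of Martin and Girard \cite{MG} in continuous time.

Haskovec \cite[Theorem 1]{H} proposed a condition involving neither uniformity nor reciprocity: one strongly connected graph, with weights bounded below, should be in force for an infinite total time. Other quantitative results involve a power of the interaction strength. Martin and Girard \cite{MG} require the divergence of a series of $\lfloor N/2\rfloor$-th powers, where $N$ is the number of agents. Ancona, Bentaibi and Rossi \cite{ABR} obtain a contraction estimate whose exponent is the maximal distance $\gamma$ between the agents and a root of the graph. Closest to our positive result is the work of Cicolani, Continelli and Pignotti \cite{CCP}. They prove consensus on rooted graphs when the activity of every link over a window of fixed length is bounded below by a multiple of $(1+t)^{-\beta}$, with $\beta\gamma\le1$.

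In this note we show that a power is unavoidable. \emph{Theorem 1 of \cite{H} is false as stated} (Proposition \ref{prop:counter}), so no proof of it at full strength exists. We prove instead the best possible version in terms of the graph and the set of times when it is in force: Theorem \ref{thm:main} gives a sufficient condition, and Theorem \ref{thm:converse} shows that it cannot be weakened for any strongly connected graph and any locally finite switching schedule. The original assertion survives for up to three agents, and for any number of agents if the visits to the graph have a positive minimal duration (Corollary \ref{cor}).

The proof of Theorem \ref{thm:main} consists of one substitution, an integration along a path, and the addition of two inequalities. These ingredients are classical. The substitution is the uniformization of Markov chains \cite{Jensen}, and contraction through a common source is the argument of Dobrushin \cite{Dobrushin} and Hajnal \cite{Hajnal}. Bounds are also propagated along paths in \cite{ABR} and \cite[Proposition 3.6]{CCP}. The gain in simplicity is that, after the substitution, every term is nonnegative and the unwanted ones can be dropped. This removes the tracking of a maximal index in \cite{H}, the barriers and case distinctions of \cite{ABR}, and the repeated Gronwall estimates of \cite{CCP}. The last two papers also allow nonlinear interactions and links that are not active simultaneously, and \cite{CCP} allows delays; we do not treat these. We are not aware of an earlier counterexample to \cite{H}, or of an earlier form of Theorem \ref{thm:converse}.

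\section{Problem statement}
The states $\xi_1,\dots,\xi_N\in\R$ of $N\ge2$ agents evolve according to
\begin{equation}\label{scheme}
 \dot\xi_i=\sum_{j=1}^N g_{ij}(t)(\xi_j-\xi_i),\qquad g_{ij}(t)\ge0,\qquad \sum_{j=1}^N g_{ij}(t)=1,
\end{equation}
that is, $\dot\xi=(g-I)\xi$ with a stochastic matrix $g=g(t)$. The weights need only be measurable. Solutions are locally Lipschitz, differential relations hold almost everywhere, and inequalities between vectors are meant componentwise. For piecewise continuous weights these are the solutions of \cite{H}, because a continuous function with a locally bounded derivative outside a countable set is locally Lipschitz. The network \emph{finds consensus} if, for every initial datum, all $\xi_i(t)$ tend to a common limit $\xi^\infty$ as $t\to\infty$.

The graph $G(t)$ has the edge $i\to j$, and we say that $i$ \emph{listens to} $j$, if $g_{ij}(t)>0$. A graph is strongly connected if every vertex can be reached from every other one along a directed path. With $|\cdot|$ denoting Lebesgue measure, the assertion of \cite[Theorem 1]{H} is that every strongly connected graph $G^0$ has the following property.
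\begin{itemize}
\item[(H)] If the weights are piecewise continuous, the set $E=\{t\ge0:G(t)=G^0\}$ has $|E|=\infty$, and the weights of the edges of $G^0$ are bounded below on $E$ by a positive constant, then the network finds consensus, with $\xi^\infty$ in the convex hull of the initial states.
\end{itemize}

\begin{defin}
For a directed graph $G^0$ on $\{1,\dots,N\}$, let $d(i,k)$ be the length of a shortest path from $i$ to $k$, with $d(i,i)=0$, and let $B_\ell(i)=\{k:d(i,k)\le\ell\}$. We set
\[
 r(G^0)=\inf\{\ell\ge0:\ B_\ell(i)\cap B_\ell(j)\neq\emptyset\ \text{ for all } i,j\}.
\]
\end{defin}

For a strongly connected graph, this is the scrambling index of Akelbek and Kirkland \cite{AK}, computed after adding a loop at every vertex. In that case each $B_\ell(i)$ has at least $\min(\ell+1,N)$ elements, so
\begin{equation}\label{rbound}
 1\le r(G^0)\le\lfloor N/2\rfloor .
\end{equation}

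We shall use the standard positivity principle: for a locally Lipschitz function $z:[s,\infty)\to\R^N$,
\begin{equation}\label{pos}
 \dot z\ge(g-I)z\ \text{ and }\ z(s)\ge0\qquad\Longrightarrow\qquad z(t)\ge0\ \text{ for all }t\ge s.
\end{equation}
Indeed, $u=e^{t-s}z$ solves $\dot u=gu+h$ with $h\ge0$ and $u(s)\ge0$, and the Picard iterates of this problem, started from zero, are all nonnegative. Write
\[
 m(t)=\min_i\xi_i(t),\qquad M(t)=\max_i\xi_i(t),\qquad D(t)=M(t)-m(t).
\]
Applying \eqref{pos} to the solutions $\xi-m(s)$ and $M(s)-\xi$ shows that $m$ is nondecreasing and $M$ is nonincreasing. Hence, if $D(t)\to0$, all states converge to one point $\xi^\infty\in[m(0),M(0)]$.

\section{Main result}
For a measurable set $E\subset[0,\infty)$ we denote its indicator function by $\chi$, and put $\mu_n=|E\cap[n,n+1]|$ for $n=0,1,\dots$

\begin{theorem}\label{thm:main}
Let $G^0$ be strongly connected, or more generally let $r=r(G^0)$ be finite. Assume that, for some $c\in(0,1]$, we have $g_{ij}(t)\ge c$ for all $t\in E$ and all edges $i\to j$ of $G^0$. Then every solution of \eqref{scheme} satisfies
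\begin{equation}\label{contraction}
 D(n+1)\le(1-\delta_n)D(n),\qquad \delta_n=\frac{(c\mu_n)^r}{e\,r!}.
\end{equation}
In particular, if
\begin{equation}\label{cond}
 \sum_{n=0}^\infty\mu_n^r=\infty,
\end{equation}
then the network finds consensus, with $\xi^\infty$ in the convex hull of the initial states.
\end{theorem}

\begin{proof}
\textbf{Step 1: Propagation along a path.}
Let $v$ be a solution of \eqref{scheme} with $v(n)\ge0$. For $t\ge n$ put $u(t)=e^{t-n}v(t)$ and $\tau(t)=c\,|E\cap[n,t]|$. Then $u\ge0$ by \eqref{pos}, and $\dot u=gu$. Thus every $u_k$ is nondecreasing, and $\dot u_i\ge\dot\tau\,u_j$ for every edge $i\to j$ of $G^0$. Starting from $u_k(t)\ge v_k(n)$ and integrating once for each edge of a shortest path from $i$ to $k$, we get
\[
 u_i(t)\ge\frac{\tau(t)^\ell}{\ell!}\,v_k(n),\qquad \ell=d(i,k).
\]
Since $\tau(n+1)=c\mu_n\le1$, it follows that
\begin{equation}\label{key}
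 v_i(n+1)\ge\delta_n v_k(n)\qquad\text{for all }k\in B_r(i).
\end{equation}

\textbf{Step 2: Contraction.}
Choose $i,j$ with $\xi_i(n+1)=m(n+1)$ and $\xi_j(n+1)=M(n+1)$, and choose $k\in B_r(i)\cap B_r(j)$. For $v=\xi-m(n)$ and $v=M(n)-\xi$, estimate \eqref{key} gives
\begin{align*}
 m(n+1)-m(n)&\ge\delta_n\bigl(\xi_k(n)-m(n)\bigr),\\
 M(n)-M(n+1)&\ge\delta_n\bigl(M(n)-\xi_k(n)\bigr).
\end{align*}
Their sum is \eqref{contraction}. Under \eqref{cond} we have $\prod_n(1-\delta_n)=0$, so the nonincreasing function $D$ tends to zero.
\end{proof}

For $r=1$, condition \eqref{cond} is just $|E|=\infty$. For $r\ge2$ it is stronger, and the next example shows why it is needed. Two leaders have one follower each. A connection of duration $\varepsilon$ moves the followers by $O(\varepsilon)$ but the leaders only by $O(\varepsilon^2)$, and between connections the followers are pulled back. Non-reciprocal pulling of this kind also drives the examples of \cite{Moreau03,MG}, where, however, only the union of the graphs is strongly connected.

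\begin{proposition}\label{prop:counter}
Property {\rm(H)} fails for the directed cycle on four vertices. More precisely, let $\varepsilon_n=1/(n+10)$ and $E=\bigcup_{n\ge0}[n,n+\varepsilon_n)$, and let the nonzero weights be
\[
 g_{12}=g_{23}=g_{34}=g_{41}=1\ \text{ on }E,\qquad
 g_{11}=g_{21}=g_{33}=g_{43}=1\ \text{ off }E.
\]
Then the hypotheses in {\rm(H)} hold, but the solution with $\xi(0)=(1,1,-1,-1)$ satisfies $\xi_1,\xi_2\ge4/9$ and $\xi_3,\xi_4\le-4/9$ at all times.
\end{proposition}

\begin{proof}
The weights are piecewise constant, the graph is the cycle with unit weights exactly on $E$, and $|E|=\sum\varepsilon_n=\infty$. By symmetry and uniqueness, $\xi=(x,y,-x,-y)$, and $|x|,|y|\le1$ by the monotonicity of $m$ and $M$. With $w=x-y$ the equations give
\[
 \dot x=-w,\quad\dot w=2y\quad\text{on }E,\qquad\qquad
 \dot x=0,\quad\dot w=-w\quad\text{off }E.
\]
Suppose that $|w(n)|\le3\varepsilon_n$, which is true for $n=0$. Then $|w|\le5\varepsilon_n$ on $[n,n+1]$, and
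\[
 |w(n+1)|\le5\varepsilon_ne^{-9/10}\le\tfrac52\varepsilon_n\le3\varepsilon_{n+1}.
\]
So these bounds hold for all $n$. For $t\in[n,n+1]$ we deduce, using $k^{-2}\le(k-1)^{-1}-k^{-1}$,
\[
 x(t)\ge1-5\sum_{k=10}^{n+10}\frac1{k^2}\ge\frac49+5\varepsilon_n,
 \qquad y(t)=x(t)-w(t)\ge\frac49 .\qedhere
\]
\end{proof}

The example locates the gap in Step 2 of the proof in \cite{H}. Since $y>0$, we have $w\ge0$, so agent $1$ always has the largest modulus; on $E$ it listens to agent $2$. The argument of \cite{H} then concludes that $\frac{d}{dt}\xi_2^2\to0$ along a subset of $E$ of infinite measure. In fact $\frac{d}{dt}\xi_2^2=-2y(x+y)\le-64/81$ on $E$. This is compatible with the convergence of $\xi_2$, because the losses are recovered outside $E$.

Forbidding diagonal weights would not save the assertion. Take eight agents, with the cycle $1\to2\to\dots\to8\to1$ on $E$ and the edges $1\leftrightarrow5$, $3\leftrightarrow7$, $2\to1$, $4\to3$, $6\to5$, $8\to7$ off $E$, all of weight one. The solution above, extended by $\xi_{i+4}=\xi_i$, solves this system as well.

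We now show that \eqref{cond} is the exact condition.

\begin{theorem}\label{thm:converse}
Let $g^0$ be a stochastic matrix with a strongly connected graph $G^0$, and let $r=r(G^0)$. Let $E\subset[0,\infty)$ be a locally finite union of intervals with $\sum_n\mu_n^r<\infty$. Then there is a stochastic matrix $g^1$, with graph different from $G^0$, such that the network with $g=g^0$ on $E$ and $g=g^1$ off $E$ does not find consensus.
\end{theorem}

\begin{proof}
\textbf{Step 1: Construction.}
By the minimality of $r$, there are agents $p,q$ with $B_{r-1}(p)\cap B_{r-1}(q)=\emptyset$. Put $g^1_{ip}=1$ for $i\in B_{r-1}(p)$ and $g^1_{iq}=1$ for all other $i$, the remaining entries being zero. The graph of $g^1$ is not strongly connected, since $p$ listens only to itself.

For an integer $T\ge0$, define nonnegative functions $f$ and $a$ on $[T,\infty)$ by
\[
 \dot f=\chi-f/r,\qquad \dot a=\chi f^{r-1},\qquad f(T)=a(T)=0,
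\]
where $f^0=1$. On $[n,n+1]$, $n\ge T$, we have
\[
 f(t)=\int_T^te^{-(t-s)/r}\chi(s)\,ds\le F_n:=\sum_{k=T}^ne^{-(n-k-1)/r}\mu_k .
\]
Young's convolution inequality $\|\kappa*\mu\|_{\ell^r}\le\|\kappa\|_{\ell^1}\|\mu\|_{\ell^r}$ gives $\sum_{n\ge T}F_n^r\le C\sum_{n\ge T}\mu_n^r$, with $C$ depending only on $r$. Fix $T$ so large that the right-hand side is at most $1/3$. As $\mu_n\le F_n$, we obtain
\[
 f\le1,\qquad a\le\sum_{n\ge T}\mu_nF_n^{r-1}\le\frac13 .
\]

\textbf{Step 2: A supersolution.}
Set $b_0=0$, $b_\ell=f^{r-\ell}$ for $0<\ell<r$, and $b_\ell=1$ for $\ell\ge r$, so that $b_\ell$ is nondecreasing in $\ell$. We claim that $z_i=a+b_{d(p,i)}$ satisfies
\[
 \dot z_i\ge R_i:=\sum_jg_{ij}(z_j-z_i).
\]
Let $\ell=d(p,i)$. On $E$, agent $i$ listens only to agents in $B_{\ell+1}(p)$. Off $E$ it listens only to $p$, provided that $\ell<r$. If $\ell\ge r$, then $z_i$ is maximal and $R_i\le0\le\dot a=\dot z_i$. If $\ell=0$, then $R_i\le\chi b_1=\dot a=\dot z_i$. If $0<\ell<r$, then
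\begin{align*}
 R_i&\le f^{r-\ell-1}(1-f)\le(r-\ell)f^{r-\ell-1}(1-f/r)=\dot b_\ell&&\text{on }E,\\
 R_i&=-f^{r-\ell}\le-\tfrac{r-\ell}{r}f^{r-\ell}=\dot b_\ell&&\text{off }E,
\end{align*}
and $\dot b_\ell\le\dot z_i$. This proves the claim.

\textbf{Step 3: Separation.}
The system is linear, so it has a solution $\xi$ on $[0,\infty)$ with $\xi_i(T)=0$ for $i\in B_{r-1}(p)$ and $\xi_i(T)=1$ otherwise. Since $\xi(T)=z(T)$, applying \eqref{pos} to $z-\xi$ gives $\xi_p\le a\le1/3$ on $[T,\infty)$. Step 2 holds equally with $q$ in place of $p$. The solution $1-\xi$ is, at time $T$, zero on $B_{r-1}(q)$ and at most one elsewhere, so in the same way $1-\xi_q\le1/3$. Thus $\xi_q-\xi_p\ge1/3$ for all $t\ge T$.
\end{proof}

\begin{cor}\label{cor}
Let $G^0$ be a strongly connected graph on $N\ge2$ vertices.
\begin{itemize}
\item[\rm(a)] $G^0$ has property {\rm(H)} if and only if $r(G^0)=1$. This is always the case for $N\le3$, and fails for the directed cycle for every $N\ge4$.
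\item[\rm(b)] For every $G^0$, the assertion {\rm(H)} becomes true if one also assumes that $E$ contains intervals of a fixed length $h>0$ starting at arbitrarily late times.
\end{itemize}
\end{cor}

\begin{proof}
(a) If $r=1$, apply Theorem \ref{thm:main}. If $r\ge2$, apply Theorem \ref{thm:converse} to the set $E$ of Proposition \ref{prop:counter}, for which $\sum\mu_n=\infty$ and $\sum\mu_n^r<\infty$. For $N\le3$ we have $r=1$ by \eqref{rbound}. In a directed cycle with $N\ge4$, the sets $B_1(1)=\{1,2\}$ and $B_1(3)=\{3,4\}$ are disjoint.

(b) Here $\mu_n\ge\min(h,1)/2$ for infinitely many $n$, so \eqref{cond} holds.
\end{proof}

We close with the role of balance. Suppose that the columns of $g(t)$ also sum to one for all $t$. Then $|E|=\infty$ does suffice, for any strongly connected $G^0$ with weights at least $c>0$ on $E$. This is a special case of \cite{HT}, and the usual quadratic Lyapunov function (cf.\ \cite{OSM}) proves it directly. Some edge on a shortest path in $G^0$ from a minimal to a maximal agent joins two states at least $D/(N-1)$ apart, whence
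\[
 \frac{d}{dt}\sum_i\xi_i^2=-\sum_{i,j}g_{ij}(\xi_i-\xi_j)^2\le-\frac{c\,\chi D^2}{(N-1)^2}.
\]
So $\int_ED^2\,dt<\infty$, and the nonincreasing function $D$ tends to zero. The limit $\xi^\infty$ is the mean of the initial states, since the mean is conserved. In Proposition \ref{prop:counter} the weights are balanced on $E$, so imbalance at the remaining times is already enough to prevent consensus.

\begin{thebibliography}{99}
\bibitem{AK} M. Akelbek and S. Kirkland, Coefficients of ergodicity and the scrambling index, \emph{Linear Algebra Appl.} 430 (2009), 1111--1130.
\bibitem{ABR} F. Ancona, M. Bentaibi and F. Rossi, Exponential convergence of multiagent systems with lack of connection, arXiv:2510.11334.
\bibitem{CCP} C. Cicolani, E. Continelli and C. Pignotti, Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs, arXiv:2608.27263.
\bibitem{Dobrushin} R. L. Dobrushin, Central limit theorem for nonstationary Markov chains. I, \emph{Theory Probab. Appl.} 1 (1956), 65--80.
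\bibitem{Hajnal} J. Hajnal, Weak ergodicity in non-homogeneous Markov chains, \emph{Proc. Cambridge Philos. Soc.} 54 (1958), 233--246.
\bibitem{H} J. Haskovec, A note on the consensus finding problem in communication networks with switching topologies, arXiv:1405.0971.
\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis, Convergence of type-symmetric and cut-balanced consensus seeking systems (extended version), arXiv:1102.2361.
\bibitem{Jensen} A. Jensen, Markoff chains as an aid in the study of Markoff processes, \emph{Skand. Aktuarietidskr.} 36 (1953), 87--91.
\bibitem{MG} S. Martin and A. Girard, Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights, arXiv:1105.2755.
\bibitem{Moreau03} L. Moreau, Time-dependent unidirectional communication in multi-agent systems, arXiv:math/0306426.
\bibitem{Moreau04} L. Moreau, Stability of continuous-time distributed consensus algorithms, \emph{Proc. 43rd IEEE Conference on Decision and Control}, 2004.
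\bibitem{OSM} R. Olfati-Saber and R. M. Murray, Consensus problems in networks of agents with switching topology and time-delays, \emph{IEEE Trans. Automat. Control} 49 (2004), 1520--1533.
\bibitem{RB} W. Ren and R. W. Beard, Consensus seeking in multiagent systems under dynamically changing interaction topologies, \emph{IEEE Trans. Automat. Control} 50 (2005), 655--661.
\end{thebibliography}

\end{document}
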